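\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}

\title{Completion Time in Interference Channels\\ with Private Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The completion time region of an interference channel describes how soon each user can deliver a bit pool of given size, its load, when all codebooks are designed for the whole load vector. This paper asks what is lost when each transmitter knows only its own load. Receivers know all loads, and each stops its own transmitter at a time determined by them. There is no other feedback. The loss is measured by the \emph{price of private loads}, the best worst-case ratio between the total completion time and its minimum over the region. For the symmetric two-user Gaussian channel with strong or very strong interference, the price is exactly $(4-\sigma)/(\sigma(3-\sigma))$, where $\sigma$ is the ratio of sum capacity to single-user capacity. For the $K$-user Gaussian channel with equal gains and powers, it is determined within absolute constant factors and is $\Theta(\log K)$ at any fixed power. For every discrete or Gaussian memoryless channel in which idling never hurts other users, it is at most $26\lceil\sqrt K\rceil$. The order $\sqrt K$ is attained by a discrete channel, and up to a logarithm by a Gaussian channel with multi-antenna transmitters. For single-antenna Gaussian channels, a worst-case lower bound of order $K^{1/3}$ is obtained.
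\end{abstract}

\section{Introduction}
Network information theory usually gives every user an endless supply of data. Liu and Erkip \cite{LE,LEj} instead give user $k$ a pool of $m\tau_k$ bits and let it fall silent once these are delivered. The normalized times at which the users can finish form the completion time region (CTR). Their codes are built for one load vector $\bt$: the length of each phase, and each user's rate in it, depend on all the loads. This is harmless in a broadcast channel, where one transmitter holds every bit. In an interference channel (IC) the transmitters are separate, and nothing tells one of them how much data another holds.

As an example, consider two cameras that share a channel and send compressed frames to their own receivers. Each camera knows only the size of its own frame. To keep the total delay small, the shorter frame should go first, but neither camera knows whether its frame is the shorter one. Suppose all gains are equal and the power is high. If both use Gaussian rateless codes, a short frame can be held up until the long one ends, and the total delay nearly doubles. If each uses half of the channel, the delay doubles when the other has nothing to send. We will see that the best policy is to release bits at two thirds of capacity, which loses a factor $3/2$. The loss is specific to completion time. If all users only had to finish together, rateless codes would reach the capacity region boundary of this channel for every load vector.

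The main contributions of this paper are a formulation of coding with private loads and three results on its price $\rho$, the best worst-case ratio of total completion time to its minimum over the CTR.
\begin{enumerate}
\item For the symmetric two-user Gaussian IC (GIC) with strong or very strong interference, we find $\rho$ exactly at every power (Theorem \ref{two}).
\item For the $K$-user GIC with equal gains and powers, $\rho$ is within absolute constant factors of $1+\Gamma$. Here $\Gamma$ is the gap in bits between sum capacity and single-user capacity (Theorem \ref{equal}).
\item Over all $K$-user channels in which idling never hurts other users, the largest price is $\Theta(\sqrt K)$ (Theorems \ref{upper} and \ref{lower}). Gaussian channels with multi-antenna transmitters come within a factor $O(\log K)$ of it. For single-antenna GICs the worst case is only placed between the orders $K^{1/3}$ and $\sqrt K$ (Theorem \ref{scalar}).
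\end{enumerate}
The converses hold for all codes in the model, and none requires the capacity region to be known. As in \cite{LE}, stopping times do not depend on the messages or the noise.

Note that \cite{LE,LEj} and the multi-access study \cite{Raj} all take the loads to be known. The closest work on missing knowledge concerns rates. Niesen \emph{et al.} \cite{Niesen} attain the sum capacity of a Gaussian multi-access channel with an unknown active set. Minero, Franceschetti and Tse \cite{Minero} characterize the rates of layered streams under random activity. Their converse compares one encoder across different active sets, and Lemmas \ref{twolemma} and \ref{chain} build on that idea. Transmitters with a local view of the channel gains are studied in \cite{Aggarwal}, and the competitive ratio of a single rateless link with an unknown channel in \cite{LS}. Non-clairvoyant scheduling \cite{Im} has the opposite information pattern to ours: a central scheduler sees who is unfinished but knows no load. To our knowledge, completion time with private loads has not been studied in an information theoretic setting.

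Section II gives the formulation. Sections III, IV and V treat two users, equal gains and general channels, in that order. Section VI concludes.

\emph{Notation}: We write $\gamma(x)=\frac12\log_2(1+x)$, $[x]^+=\max\{x,0\}$ and $X^n=(X_1,\dots,X_n)$. The symbol $Z$ denotes i.i.d.\ $\mathcal N(0,1)$ noise. Vectors are bold.

\section{Problem Formulation}
We first fix the class of channels, and then define the codes and their price.

\subsection{Channel Model}
Consider a $K$-user memoryless IC that either has finite alphabets or is Gaussian. A GIC has outputs
\begin{equation*}
Y_k=\sum_{j=1}^K h_{kj}X_j+Z_k .
\end{equation*}
As in \cite{LE}, the power constraint applies to each symbol, averaged over the message. Inputs are scalar except in Theorem \ref{lower}.2, where $X_j$ is a vector, $h_{kj}$ is a row vector, and the constraint is on the total power.

Each transmitter has an idle symbol $\phi_k$, which is $0$ for a GIC. We assume throughout that \emph{idling is harmless}. That is, for every set $J$ of users, every fixed input $x_J$ and every $k\notin J$, the channel from the other inputs to $Y_k$ under $x_J$ is a stochastically degraded version of the one under $\phi_J$. A receiver can therefore simulate the presence of users who are idle. Every GIC has this property.

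Let $\mathcal C$ be the standard capacity region. Let $C_k$ be the capacity of link $k$ when the other users are idle, and assume $C_k>0$.

\subsection{Codes with Private Loads}
A \emph{menu} is a finite set $\mathcal T\subset[0,\infty)$ of possible loads that contains $0$. A user with load $\tau$ has a uniform message $W_k$ of $\lfloor m\tau\rfloor$ bits. Messages are independent.

\begin{definition}
\label{code}
A \emph{code with private loads} for $\mathcal T$ consists, for each $m$, of the following.
\begin{enumerate}
\item For each user $k$ and each $\tau\in\mathcal T$, an encoder that maps $W_k$ to an infinite input sequence, the user's \emph{stream}. Every symbol of the stream meets the power constraint, if there is one.
\item For each $\bt\in\mathcal T^K$, stopping times $n_k(\bt)$, with $n_k=0$ if $\tau_k=0$, and decoders that estimate $W_k$ from $Y_k^{n_k}$.
\end{enumerate}
Transmitter $k$ sends the first $n_k(\bt)$ symbols of the stream for its own load, and $\phi_k$ afterwards. For each $\bt$, the error probability must vanish as $m\to\infty$, and $n_k(\bt)/m$ must converge. Its limit $d_k(\bt)$ is the \emph{completion time} of user $k$.
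\end{definition}

\begin{remark}
The stopping time models one acknowledgement from a receiver to its own transmitter. Giving $\bt$ to the receivers only strengthens the converses. In a GIC with nonzero gains, they can learn it from a preamble of length $o(m)$.
\end{remark}

\subsection{The Price of Private Loads}
Now let the encoders depend on all of $\bt$. We call the result a \emph{code for $\bt$}. The closure of the set of completion time vectors of such codes is the CTR $\mathcal D^*(\bt)$, the $K$-user form of the region in \cite{LE}. Put
\begin{equation*}
T^*(\bt)=\min_{\bd\in\mathcal D^*(\bt)}\sum_k d_k .
\end{equation*}

\begin{definition}
The \emph{ratio} of a code with private loads is
\begin{equation*}
\kappa=\max_{\bt\in\mathcal T^K\setminus\{\mathbf 0\}}\frac{\sum_k d_k(\bt)}{T^*(\bt)} .
\end{equation*}
The \emph{price of private loads} of a channel is $\rho=\sup_{\mathcal T}\inf\kappa$, where the infimum is over all codes for $\mathcal T$.
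\end{definition}

Clearly $\rho\ge1$. Round-robin time division gives $d_k\le K\tau_k/C_k$, while every code has $d_k\ge\tau_k/C_k$. Hence $\rho\le K$.

\section{Two-User Gaussian Interference Channel}
In this section we consider
\begin{equation*}
Y_1=X_1+aX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,
\end{equation*}
with $a\ge1$ and both powers equal to $P$. Let $C=\gamma(P)$ and
\begin{equation*}
\sigma=\min\{2,\ \gamma((1+a^2)P)/C\}\in(1,2].
\end{equation*}
The capacity region is given by $r_1,r_2\le C$ and $r_1+r_2\le\sigma C$ (see \cite{LE}). Interference is very strong exactly when $\sigma=2$. Here we measure loads in units of $C$, so that a lone user with load $\tau$ needs time $\tau$. Define
\begin{equation*}
\xi=\frac1{3-\sigma}\le 1,\qquad \rho_\sigma=\frac{1+\xi}{\sigma}=\frac{4-\sigma}{\sigma(3-\sigma)}\ge1 .
\end{equation*}

The next lemma says that a stream which can be decoded early delays the other user.

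\begin{lemma}
\label{twolemma}
Fix $\bt$ and a code of either kind. Label the users $i,j$ so that $n_i\le n_j$ for infinitely many $m$. Suppose $W_j$ can be decoded, with vanishing error, from the first $m\theta+o(m)$ symbols of $X_j+Z$, where $X_j$ is the stream of user $j$. Then
\begin{equation}
\label{key}
\sigma d_i+[\theta-d_i]^+\ge\tau_1+\tau_2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $\sigma=2$ this follows from $d_i\ge\tau_i$ and $\theta\ge\tau_j$. Let $\sigma<2$, and take $m$ with $n_i\le n_j$. By Fano's inequality,
\begin{equation*}
I(W_i;Y_i^{n_i})\ge mC\tau_i-o(m).
\end{equation*}
Each symbol of $X_j+Z$ adds at most $C$ bits of information about $W_j$. Since $a\ge1$, a second use of Fano's inequality gives
\begin{align*}
I(W_j;Y_i^{n_i}|W_i)&\ge I(W_j;X_j^{n_i}+Z^{n_i})\\
&\ge mC(\tau_j-[\theta-d_i]^+)-o(m).
\end{align*}
The two left sides add up to $I(W_1,W_2;Y_i^{n_i})\le n_i\sigma C$.
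\end{IEEEproof}

\begin{corollary}
\label{opt}
If $\tau_1\le\tau_2$, then $T^*(\bt)=\tau_2+\tau_1/\xi$.
\end{corollary}
\begin{IEEEproof}
An observer of $X_j+Z$ can simulate the other user, so $\theta=d_j$ is allowed in (\ref{key}). Hence
\begin{align*}
d_1+d_2&=(\sigma d_i+d_j-d_i)+(2-\sigma)d_i\\
&\ge\tau_1+\tau_2+(2-\sigma)\tau_1 .
\end{align*}
Equality is reached by the two-phase scheme of \cite{LE}: use the rates $(C,(\sigma-1)C)$ until user 1 finishes, and then serve user 2 alone.
\end{IEEEproof}

\begin{theorem}
\label{two}
The symmetric two-user GIC with $a\ge1$ has
\begin{equation*}
\rho=\frac{4-\sigma}{\sigma(3-\sigma)} .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
For the converse, take the menu $\{0,\xi,1\}$ and suppose some code has ratio $\kappa<\rho_\sigma$. A lone user with either positive load finishes by time $\kappa$. It sends the same stream when the other user is present. Hence we may use $\theta=\kappa$ in (\ref{key}) for the loads $(\xi,1)$:
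\begin{equation*}
\max\{\sigma d_i,\ (\sigma-1)d_i+\kappa\}\ge1+\xi=\sigma\rho_\sigma .
\end{equation*}
This forces $d_i\ge\rho_\sigma$, and so $d_1+d_2\ge2\rho_\sigma$. But $T^*(\xi,1)=2$, which contradicts $\kappa<\rho_\sigma$.

For achievability, each transmitter \emph{paces} its message. What it sends up to time $t$ depends only on the first
\begin{equation*}
f_k(t)=\min\{\tau_k,\ t/\rho_\sigma\}
\end{equation*}
units of its load. Let $\tau_1\le\tau_2$ and $F=f_1+f_2$. Appendix \ref{pacing} constructs such a code with the following property. If $F(T)=\sigma T$ and $f_1(T)=\tau_1$, then $\bd$ can be made arbitrarily close to $(T,\max\{T,\rho_\sigma\tau_2\})$.

If $\tau_1\le\xi\tau_2$, take $T=\rho_\sigma\tau_1/\xi$. Then $f_1(T)=\tau_1$ and $f_2(T)=\tau_1/\xi$, so $F(T)=\sigma T$. The total completion time is $\rho_\sigma(\tau_1/\xi+\tau_2)=\rho_\sigma T^*(\bt)$.

If $\tau_1\ge\xi\tau_2$, take $T=(\tau_1+\tau_2)/\sigma\ge\rho_\sigma\tau_2$. Then $F(T)=\tau_1+\tau_2=\sigma T$. The total completion time is
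\begin{equation*}
2T=\rho_\sigma\,\frac{2(\tau_1+\tau_2)}{1+\xi}\le\rho_\sigma\Big(\tau_2+\frac{\tau_1}{\xi}\Big),
\end{equation*}
where the inequality is equivalent to $(1-\xi)(\tau_1/\xi-\tau_2)\ge0$.
\end{IEEEproof}

\begin{remark}
We have $\rho_\sigma-1=(2-\sigma)^2/(\sigma(3-\sigma))$. So within this family, private loads are free exactly when interference is very strong. For fixed $a$ and $P\to\infty$, the price tends to $3/2$ and the pace tends to $2C/3$. For $\sigma<2$ the two paces together exceed the sum capacity. The receivers build up a backlog and clear it after the smaller message has been fully released.
\end{remark}

\section{Gaussian Interference Channel with Equal Gains}
We first prove a converse tool for single-antenna GICs, which is used again in Section V. It combines decoding constraints from different load vectors into one sum-rate bound. Loads are again measured in bits.

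\begin{lemma}
\label{chain}
Consider a single-antenna GIC with all powers equal to $P$, and a code with private loads. Let $v_1,\dots,v_L$ be distinct users with $h_{v_iv_l}=1$ for all $i,l$, and fix loads $\tau_1,\dots,\tau_L$ for them. Suppose that for each $i$ there is a load vector which gives $v_1,\dots,v_i$ these loads, and under which $v_i$ finishes by time $t_i$. Then for every $t\ge0$,
\begin{equation}
\label{chaineq}
\sum_{i:\,t_i\le t}\tau_i\le t\,\gamma(LP).
\end{equation}
The same holds for a code designed for one load vector.
\end{lemma}
\begin{IEEEproof}
Let $W_i$ and $X_i$ be the message and the \emph{unstopped} stream of $v_i$. Put $V_i=X_1+\dots+X_i+Z$. We claim that $W_i$ can be decoded from the first $mt_i+o(m)$ symbols of $V_i$.

Take the load vector given for $i$. An observer of $V_i$ draws its own messages for all users other than $v_1,\dots,v_i$. It then treats $v_1,\dots,v_i$ in increasing order of their stopping times. To treat $v_l$, it subtracts those parts of the already decoded streams that come after their stopping times. It adds the stopped signals of the outside users, with their gains to receiver $v_l$, and applies the decoder of $v_l$.

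With the true messages in place of the earlier decisions, the signal so formed has the same joint law with $W_l$ as the output of receiver $v_l$ up to its stopping time. The probability of a first error is therefore at most the sum of the decoders' error probabilities. This proves the claim.

The streams are the same under all $L$ load vectors. So with $n=mt+o(m)$, every $i$ with $t_i\le t$ satisfies
\begin{equation*}
m\tau_i-o(m)\le I(W_i;V_i^n)=I(W_i;V_L^n|W_{i+1},\dots,W_L).
\end{equation*}
By the chain rule, the right sides over all $i$ add up to $I(W_1,\dots,W_L;V_L^n)\le n\gamma(LP)$.
\end{IEEEproof}

\begin{theorem}
\label{equal}
Consider the $K$-user GIC with all gains equal to $1$ and all powers equal to $P$. Let $\Gamma=\gamma(KP)-\gamma(P)$. Then
\begin{equation*}
\max\{1,\ \Gamma/6\}\le\rho\le32(1+\Gamma).
\end{equation*}
In particular, $\rho=\Theta(\log K)$ for fixed $P$.
\end{theorem}
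\begin{IEEEproof}
Put $g(x)=\gamma(xP)$. Then $g$ is increasing and $g(x)/x$ is decreasing. When $i$ users transmit, every receiver can decode all of them at any common rate below $g(i)/i$.

We begin with the converse. Let $\tau_i=g(i)/i$, and let $\bt^{(j)}=(\tau_1,\dots,\tau_j,0,\dots,0)$. When these loads are known, we may serve the unfinished users at equal rates. The phase with $j$ users lasts time $1$. For $i<j$, the phase with $i$ users lasts $1-\tau_{i+1}/\tau_i\le1/(i+1)$. Hence $T^*(\bt^{(j)})\le2j$.

Take a code of ratio $\kappa$ for the menu $\{0,\tau_1,\dots,\tau_K\}$, and let $t_i=\min_{j\ge i}d_i(\bt^{(j)})$. Then $\sum_{i\le j}t_i\le2\kappa j$ for every $j$. Put $\Lambda=\sum_i\tau_i$ and $\tau_{K+1}=0$. Summation by parts gives
\begin{equation*}
\sum_i\tau_it_i=\sum_j(\tau_j-\tau_{j+1})\sum_{i\le j}t_i\le2\kappa\Lambda .
\end{equation*}
On the other hand, Lemma \ref{chain} gives $g(K)t_i\ge\sum_{l:t_l\le t_i}\tau_l$. Multiplying by $\tau_i$ and summing, we get $g(K)\sum_i\tau_it_i\ge\Lambda^2/2$. Thus $\kappa\ge\Lambda/(4g(K))$. Finally, $1/x\ge2\ln2\cdot g'(x)$, so
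\begin{align*}
\Lambda\ge\int_1^K\frac{g(x)}{x}\,dx&\ge\ln2\cdot\big(g(K)^2-g(1)^2\big)\\
&\ge\ln2\cdot g(K)\,\Gamma .
\end{align*}
Therefore $\kappa\ge(\ln2/4)\Gamma\ge\Gamma/6$.

We now prove achievability. Let $\psi(M)=M/g(M)$ and $N=\lceil2\Gamma\rceil$. Since $(1+y)\gamma(y)/y$ increases with $y$,
\begin{equation}
\label{range}
\frac{\psi(K)}{\psi(1)}=\frac{K\gamma(P)}{\gamma(KP)}\le\frac{1+KP}{1+P}\le2^N .
\end{equation}
For $j\in\mathbb Z$, say that a user is in \emph{class} $j$ if its load lies in $(2^{j-1},2^j]$. Each user knows its own class.

Fix $\epsilon>0$ and divide time into rounds, indexed by increasing integers. Round $i$ has $N+1$ windows of length $(1+\epsilon)2^i\psi(1)$, one for each of the classes $i-N,\dots,i$. Only the finitely many rounds that serve a class present in the menu are used. Round $i$ ends by time $(1+\epsilon)(N+1)2^{i+1}\psi(1)$. In each window of its class, an unfinished user sends a fresh Gaussian codeword for its whole message. Otherwise it idles.

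Suppose class $j$ has $M\ge1$ users. Let $i$ be the least integer with $2^i\psi(1)\ge2^j\psi(M)$. By (\ref{range}), $j\le i\le j+N$, so the class has a window in round $i$. In that window each rate is below $g(M)/M$. The whole class is decoded there and stops. Since $2^i\psi(1)<2^{j+1}\psi(M)$, the completion times of the class add up to at most
\begin{equation*}
(1+\epsilon)(N+1)2^{j+2}M\psi(M).
\end{equation*}
For comparison, apply Lemma \ref{chain} to this class under any code for $\bt$. The $l$th member to finish needs time at least $l2^{j-1}/g(M)$. So the class contributes at least $2^{j-2}M\psi(M)$ to $T^*(\bt)$. Summing over classes and letting $\epsilon\to0$ gives $\rho\le16(N+1)\le32(1+\Gamma)$.
\end{IEEEproof}

\begin{remark}
For weighted sums with arbitrary known weights, the factor $K$ of round robin cannot be improved in the worst case. In the channel of Theorem \ref{equal}, give user $i$ the weight $\lambda^i$ with $\lambda>1$. Let users $1,\dots,j$ have load $\gamma(P)$ and the rest load $0$. Serving them in the order $j,\dots,1$ costs at most $\lambda^j(1-1/\lambda)^{-2}$. A code of weighted ratio $\kappa$ must therefore finish user $j$ by time $\kappa(1-1/\lambda)^{-2}$. Lemma \ref{chain} gives $\kappa\ge(1-1/\lambda)^2K\gamma(P)/\gamma(KP)$, which tends to $K$ as $\lambda,P\to\infty$.
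\end{remark}

\section{General Interference Channel}
In Section V.A we give a code for an arbitrary channel. In Section V.B we show that its order cannot be improved, and in Section V.C we turn to single-antenna GICs.

\subsection{Upper Bound}
Let $u(\bd,t)$ be the number of users with $d_k>t$. We bound this backlog at all times, which is stronger than bounding the total completion time.

\begin{theorem}
\label{upper}
Consider a $K$-user IC in which idling is harmless, and let $s=\lceil\sqrt K\rceil$. For every menu there is a code with private loads such that
\begin{equation}
\label{backlog}
u(\bd(\bt),13st)\le2\,u(\bd',t)
\end{equation}
for all $\bt\in\mathcal T^K$, all $\bd'\in\mathcal D^*(\bt)$ and all $t>0$. Consequently $\rho\le26\lceil\sqrt K\rceil$.
\end{theorem}

The code spends half of the time at the proportionally fair point of $\mathcal C$ \cite{Kelly,Im}. This serves all but $\sqrt K$ of the users who could have finished early. The other half is a collision pattern in the manner of Massey and Mathys \cite{Massey}, which serves any $2s$ users. A similar square-root balance occurs in universal set cover \cite{Jia}.

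\begin{IEEEproof}
We first record what $\bd'\in\mathcal D^*(\bt)$ implies. Cut a code for $\bt$ at time $t$, let the users who have not finished by then idle throughout, and let the receivers simulate them. Passing to the closure, we obtain
\begin{equation}
\label{prefix}
\Big(\frac{\tau_k}{t}\,\mathbf 1\{d'_k\le t\}\Big)_{k=1}^K\in\mathcal C .
\end{equation}
In the same way, $\tau_k\le C_kd'_k$.

Let $\mathbf r$ maximize $\sum_k\log r_k$ over the compact convex set $\mathcal C$. All $r_k$ are positive, and first-order optimality gives
\begin{equation}
\label{pf}
\sum_k y_k/r_k\le K\qquad\text{for all }\mathbf y\in\mathcal C .
\end{equation}

\emph{The code.} Fix small $\epsilon,\delta>0$. Divide time into frames of normalized length $\delta$, each with two equal halves.

In the first half of a frame, the users run a $K$-user block code with rates $(1-\epsilon)\mathbf r$, and each sends the next piece of its message. We take $\delta$ so small that a piece is shorter than every nonzero message. The last piece is completed with bits from the start of the message, so every piece is uniform. Receivers simulate the users who are idle. The block code thus keeps its error probability and its power.

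In the second half, the symbol positions are labelled cyclically by the vectors $\mathbf z\in\{1,\dots,2s\}^K$. If $z_k=1$, user $k$ sends the next symbol of one long random codeword for its whole message. Otherwise it idles. A position is \emph{clean} for $k$ if $z_k=1$ and $z_j\ne1$ for every other unfinished user $j$.

User $k$ stops at the end of the first frame by which either all its pieces have been sent, or its clean positions have total normalized length at least $\tau_k/((1-\epsilon)C_k)$. The stopping frames and the clean positions are determined by $\bt$. In either case the receiver decodes with vanishing error. There are finitely many load vectors, so one choice of the random codewords works for all of them.

\emph{Analysis.} Let $t_0>0$ be the smallest value of $\tau/C_k$ over users and positive loads in the menu. For $t<t_0$, every user with positive load has $d'_k>t$, and (\ref{backlog}) is trivial. Let $t\ge t_0$ and write $u=u(\bd',t)$.

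By time $t_1=2st/(1-\epsilon)+\delta$, every user with $\tau_k\le st\,r_k$ has stopped. By (\ref{prefix}) and (\ref{pf}), at most $K/s\le s$ users have both $d'_k\le t$ and $\tau_k>st\,r_k$. So at most $u+s$ users are unfinished at time $t_1$. If $u\ge s$, this number is at most $2u$.

If $u<s$, at most $2s$ users remain. In every later frame, the fraction of the second half that is clean for a given remaining user is at least
\begin{equation*}
\frac1{2s}\Big(1-\frac1{2s}\Big)^{2s-1}\ge\frac1{2es}.
\end{equation*}
A user with $d'_k\le t$ has $\tau_k\le C_kt$. It therefore stops by time
\begin{equation*}
t_1+\frac{4est}{1-\epsilon}+2\delta=\frac{(2+4e)st}{1-\epsilon}+3\delta ,
\end{equation*}
after which at most $u$ users remain. Since $2+4e<13$, we can choose $\epsilon$ and $\delta$ so that this time is at most $13st$ for all $t\ge t_0$. This proves (\ref{backlog}).

Finally, $\sum_kd_k=\int_0^\infty u(\bd,t)\,dt$. Integrating (\ref{backlog}) gives $\sum_kd_k(\bt)\le26s\sum_kd'_k$.
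\end{IEEEproof}

\subsection{Lower Bounds}
We now construct channels in which many sets of $\sqrt K$ users can transmit together, provided that each member knows which set it is in. For a prime $q$, let the users be the $q^2$ points of the affine plane over $\mathbb F_q$. The plane has $q^2+q$ lines, each with $q$ points. Each point lies on $q+1$ lines, and two points $j\ne k$ lie on a unique line $\ell(j,k)$.

\begin{theorem}
\label{lower}
\begin{enumerate}
\item For every $K$ there is a discrete memoryless IC with harmless idling and $\rho\ge\sqrt K/24$.
\item For every prime $q$ there is a GIC with $K=q^2$ users, $q+2$ antennas per transmitter and one antenna per receiver, for which
\begin{equation*}
\rho\ge\frac{\sqrt K}{8\gamma(8\sqrt K)+24}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We prove part 1 here. Part 2 is proved in Appendix \ref{miso}.

Fix an integer $B\ge q\log_2(q+2)$. The input of user $k$ is either $\phi_k$ or a pair $(\ell,b)$, where $\ell$ is a line through $k$ and $b\in\{0,1\}^B$. If $X_k\neq\phi_k$ and all non-idle inputs name the same line, then $Y_k=X_k$. Otherwise $Y_k$ is an erasure. Idling is harmless, because a receiver can simulate further inputs by erasing its output whenever one of them names a different line.

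Take the menu $\{0,B\}$. Let $\bt^\ell$ give load $B$ to the users on the line $\ell$ and load $0$ to the rest. If they know $\ell$, these users all finish at time $1$. So $T^*(\bt^\ell)\le q$. Under a code of ratio $\kappa$, at least $q/2$ users on $\ell$ therefore have $d_k(\bt^\ell)<2\kappa$. For large $m$, they decode within $n=\lceil2\kappa m\rceil$ symbols.

Each user has only one stream for load $B$. Let $N_\ell$ be the expected number of symbols that name $\ell$, counted over the first $n$ symbols of all these streams. Then $\sum_\ell N_\ell\le q^2n$, so some line has $N_\ell\le n$. Passing to a subsequence of $m$, we may take this line to be fixed.

Run the code under $\bt^\ell$. At any time, the unerased outputs all name one line. If that line is not $\ell$, it meets $\ell$ in at most one point, so at most one output is unerased. Hence the expected number of unerased outputs up to time $n$ is at most $n+N_\ell\le2n$. Each output symbol satisfies
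\begin{equation*}
H(Y_{k,t})\le\log_2(q+2)+B\Pr(Y_{k,t}\text{ is not erased}).
\end{equation*}
By Fano's inequality,
\begin{align*}
\frac q2\,mB-o(m)&\le\sum_{k\in\ell}H(Y_k^n)\\
&\le nq\log_2(q+2)+2nB\le3nB .
\end{align*}
Thus $\kappa\ge q/12$.

For general $K\ge4$, choose a prime $q\in(\sqrt K/2,\sqrt K]$ by Bertrand's postulate. Give the other $K-q^2$ users isolated links, and load $0$ in the argument above. For $K<4$ the claim follows from $\rho\ge1$.
\end{IEEEproof}

\subsection{Single-Antenna Gaussian Channels}
For scalar inputs, we do not match Theorem \ref{upper} in total completion time. We do match its backlog guarantee.

\begin{theorem}
\label{scalar}
For every integer $L\ge2$ there are single-antenna GICs, with gains in $\{0,1\}$, such that:
\begin{enumerate}
\item $K=L^3$ and $\rho\ge K^{1/3}/4$;
\item $K=2L^2$, and for some menu no code satisfies (\ref{backlog}) with $13s$ replaced by a factor $\lambda<\sqrt{K/8}$.
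\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take $L$ groups $G_1,\dots,G_L$ of $M$ users each. The gain between distinct users in the same group is $0$, and all other gains are $1$. Let $P=L$ and $\mathcal T=\{0,\gamma(P)\}$. Given a code, we choose users $v_i\in G_i$ one at a time.

At step $i$, give load $\gamma(P)$ to $G_i\cup\{v_1,\dots,v_{i-1}\}$ and load $0$ to the rest. With known loads, all of $G_i$ can finish at time $1$, and then $v_1,\dots,v_{i-1}$ can finish at times $2,\dots,i$. Call this vector $\bd'$. It has $\sum_kd'_k\le M+L^2$ and $u(\bd',1)<L$.

For part 1, let $M=L^2$. A code of ratio $\kappa$ has total completion time at most $2\kappa M$. So some $v_i\in G_i$ finishes by time $t=2\kappa$.

For part 2, let $M=2L$. A code that satisfies (\ref{backlog}) with the factor $\lambda$ leaves fewer than $M$ users unfinished at time $\lambda$. So some $v_i\in G_i$ finishes by time $t=\lambda$.

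In both cases the users $v_1,\dots,v_L$ lie in different groups, and Lemma \ref{chain} gives
\begin{equation*}
L\gamma(L)\le t\gamma(L^2)\le2t\gamma(L).
\end{equation*}
Hence $t\ge L/2$, which proves both parts.
\end{IEEEproof}

\section{Conclusions}
We studied completion time when each transmitter knows only its own load. For the symmetric two-user GIC with strong or very strong interference, the price is given by a closed formula, is less than $3/2$, and is attained by pacing. With equal gains and fixed power it grows logarithmically in the number of users. Over all channels with harmless idling, its worst case has order $\sqrt K$.

We have not determined the exact two-user price for asymmetric or weak interference. For single-antenna GICs, the worst-case order of the price remains open between $K^{1/3}$ and $\sqrt K$. Random stopping times, and transmitters that overhear the acknowledgements of other users, are outside our model.

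\appendices
\section{The Paced Code of Theorem \ref{two}}
\label{pacing}
We use random tree codes, as in sequential multi-access coding \cite{Chang}. Fix $\epsilon>0$. Choose $P'<P$ and $\eta>0$ such that
\begin{align*}
(1+\epsilon)\gamma(P')&>(1+\eta)C,\\
(1+\epsilon)\gamma((1+a^2)P')&>(1+\eta)\sigma C .
\end{align*}
A stream consists of blocks of $\lceil(1+\epsilon)\epsilon m\rceil$ symbols. User $k$ cuts its message into pieces so that the first $b$ pieces hold $\lfloor mCf_k(b\epsilon)\rfloor$ bits. Pieces are empty once the message is exhausted. For each value of the first $b$ pieces, block $b$ is drawn independently with i.i.d.\ $\mathcal N(0,P')$ entries. The stream depends only on $\tau_k$.

Let $\tau_1\le\tau_2$, $F(T)=\sigma T$ and $f_1(T)=\tau_1$. If $T=0$, then user 1 has no data, and we go directly to the last phase below with $T'=0$. Otherwise let $T'$ be the least multiple of $\epsilon$ with $T'\ge T$. The function $F(t)-\sigma t$ is concave and vanishes at $0$ and at $T$. Its minimum over $[0,T']$ is therefore attained at $T'$, that is,
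\begin{equation}
\label{queue}
F(T')-F(t)\le\sigma(T'-t),\qquad0\le t\le T'.
\end{equation}

After $T'/\epsilon$ blocks, each receiver looks for the pieces released so far by both users, testing joint typicality in every block. Consider the wrong candidates that agree with the truth on exactly the first $s_k/\epsilon$ pieces of user $k$. Here $s_k=T'$ means that user $k$ is correct. Put $s^+=\max_ks_k$ and $s^-=\min_ks_k<T'$, and define
\begin{equation*}
E=\sigma(T'-s^+)+(s^+-s^-)\ge\epsilon .
\end{equation*}
Each $f_k$ has slope at most $1$. So by (\ref{queue}),
\begin{equation*}
\sum_k\big(f_k(T')-f_k(s_k)\big)\le F(T')-F(s^+)+s^+-s^-\le E ,
\end{equation*}
and there are at most $2^{mCE+O(1)}$ such candidates.

In the blocks between $s^-$ and $s^+$, one of the candidate's two codewords is independent of those sent. These blocks supply mutual information at least $\gamma(P')$ per symbol, because $a\ge1$. In the blocks after $s^+$, both codewords are independent of those sent, and the mutual information is $\gamma((1+a^2)P')$ per symbol. With a small enough typicality parameter, each candidate passes the test with probability at most $2^{-(1+\eta)mCE}$. There are finitely many pairs $(s_1,s_2)$, so the error probability vanishes. Since $f_1(T')=\tau_1$, user 1 now stops.

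In the last phase, receiver 2 knows all earlier pieces and sees no interference. Each new piece has at most $mC\epsilon+1$ bits and is decoded from its own block. Hence
\begin{equation*}
d_1=(1+\epsilon)T',\qquad d_2\le(1+\epsilon)\max\{T',\rho_\sigma\tau_2+\epsilon\}.
\end{equation*}

The menu is finite, so only $O(m)$ symbols of each stream are ever used, and we set the rest to $0$. The power of each used symbol is an average over exponentially many independent codewords. By Chebyshev's inequality, all these powers are below $P$ with probability tending to one. Hence one realization of the codebooks works for all load pairs. Letting $\epsilon\to0$ gives the property used in Theorem \ref{two}.

\section{Proof of Theorem \ref{lower}, Part 2}
\label{miso}
Transmitter $k$ has one antenna with input $X_{k,0}$, and one antenna with input $X_{k,\ell}$ for each line $\ell$ through $k$. Its total power is $2$. The outputs are
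\begin{equation*}
Y_j=X_{j,0}+\sum_{k\ne j}\big(X_{k,0}-X_{k,\ell(j,k)}\big)+Z_j .
\end{equation*}
Take the menu $\{0,\frac12\}$, and let $\bt^\ell$ give load $\frac12$ to the users on $\ell$ only. If they know $\ell$, they can send $X_{k,0}=X_{k,\ell}$ with unit power on each of these two antennas. The interference cancels, and each user has rate $\gamma(1)=\frac12$. So $T^*(\bt^\ell)\le q$. As in part 1, a code of ratio $\kappa$ lets at least $q/2$ users on $\ell$ decode within $n=\lceil2\kappa m\rceil$ symbols.

Let $E_\ell$ be the expected energy that the streams for load $\frac12$ put on the antennas indexed by $\ell$ during their first $n$ symbols. Then $\sum_\ell E_\ell\le2q^2n$. Along a subsequence of $m$, some fixed line has $E_\ell\le2n$.

Run the code under $\bt^\ell$. From now on the inputs denote the stopped signals, which have no more power than the streams. Define
\begin{equation*}
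V=\sum_{k\in\ell}(X_{k,0}-X_{k,\ell})+Z',\qquad V_j=X_{j,\ell}+Z_j'',
\end{equation*}
where $Z'$ and the $Z_j''$ are independent $\mathcal N(0,\frac12)$ noises. For $j\in\ell$, the sum $V+V_j$ has the same joint law with $W_j$ as $Y_j$. Moreover, $V^n$ and $V_j^n$ are conditionally independent given $W_j$. Therefore
\begin{equation*}
I(W_j;Y_j^n)\le I(W_j;V^n)+I(W_j;V_j^n).
\end{equation*}

The $q$ signal terms in $V$ are independent, and each has power at most $4$. Since the messages are independent,
\begin{equation*}
\sum_{j\in\ell}I(W_j;V^n)\le I\big((W_j)_{j\in\ell};V^n\big)\le n\gamma(8q).
\end{equation*}
Since $\gamma(2y)\le y\log_2e$, we also have
\begin{equation*}
\sum_{j\in\ell}I(W_j;V_j^n)\le E_\ell\log_2e\le3n .
\end{equation*}
Fano's inequality now gives $qm/4-o(m)\le n(\gamma(8q)+3)$. Hence $\kappa\ge q/(8\gamma(8q)+24)$.

\begin{thebibliography}{99}
\bibitem{LE} Y. Liu and E. Erkip, ``Completion time in broadcast channel and interference channel,'' arXiv:1110.0215, 2011.
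\bibitem{LEj} Y. Liu and E. Erkip, ``Completion time in two-user channels: An information-theoretic perspective,'' arXiv:1508.00168, 2015.
\bibitem{Raj} S. Raj, E. Telatar, and D. Tse, ``Job scheduling and multiple access,'' in \emph{Advances in Network Information Theory}, DIMACS Series, vol. 66, 2004.
\bibitem{Niesen} U. Niesen, U. Erez, D. Shah, and G. W. Wornell, ``Rateless codes for the Gaussian multiple access channel,'' in \emph{Proc. IEEE GLOBECOM}, 2006.
\bibitem{Minero} P. Minero, M. Franceschetti, and D. N. C. Tse, ``Random access: An information-theoretic perspective,'' arXiv:0912.3264, 2009.
\bibitem{Aggarwal} V. Aggarwal, A. S. Avestimehr, and A. Sabharwal, ``On achieving local view capacity via maximal independent graph scheduling,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{LS} M. Langberg and O. Sabag, ``Competitive channel-capacity,'' arXiv:2306.07814, 2023.
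\bibitem{Im} S. Im, J. Kulkarni, and K. Munagala, ``Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints,'' \emph{J. ACM}, vol. 65, 2018.
\bibitem{Kelly} F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, ``Rate control for communication networks: Shadow prices, proportional fairness and stability,'' \emph{J. Oper. Res. Soc.}, vol. 49, 1998.
\bibitem{Massey} J. L. Massey and P. Mathys, ``The collision channel without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{Jia} L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram, ``Universal approximations for TSP, Steiner tree, and set cover,'' in \emph{Proc. ACM STOC}, 2005.
\bibitem{Chang} C. Chang and A. Sahai, ``Sequential random coding error exponents for multiple access channels,'' in \emph{Proc. WirelessCom}, 2005.
\end{thebibliography}

\end{document}
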